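\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tg}{\tilde g}
\newcommand{\tU}{\tilde U}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title[The Peak and the Coefficients of Random Polynomials]{The Peak and the Coefficients of Random Polynomials with Roots on the Unit Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the shape of a random polynomial near its maximum on the unit circle, and deduce the shape of its sequence of coefficients. Let $P_N(z)=\prod_{k=1}^N(z-z_k)^{n_k}$, where the $z_k$ are independent and uniform on the circle. Suppose first that the multiplicities are bounded and have limiting frequencies, for instance $n_k=1$. We prove that $P_N$, normalized and viewed on the scale $1/N$ around its maximum, converges in law in every $L^p(\R)$ to a random entire function $F$. The normalized coefficients converge in law, in the uniform norm, to the smooth compactly supported function $\hat F$, and each coefficient in the bulk is of exact order $N^{-1}\max|P_N|$ in probability. If the multiplicities grow subject to a regularity condition, for instance $n_k=k$, the normalized coefficients follow a Gaussian curve, whose rescaled width has a limit law. In both cases the roots near the maximum converge to a Gibbs modification of a Poisson process.
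\end{abstract}

\maketitle

\section{Introduction}

A random polynomial can be specified through its coefficients or through its roots, and it is seldom easy to pass from one description to the other. Tucci and Whiting \cite{TW} studied the polynomials
$$
P_N(z)=\prod_{k=1}^N(z-z_k)^{n_k}=\sum_{k=0}^{d_N}a_kz^k ,
$$
where the $n_k$ are given positive integers and the $z_k$ are independent and uniform on the unit circle. Under a Lindeberg type condition they found that $s_N^{-1}\log\max_{|z|=1}|P_N|^2$, with $s_N^2=\sum_{k\le N}n_k^2$, tends in law to a functional $I^*$ of the Brownian bridge. This gives the height of the highest peak of $|P_N|$. Here we ask for its width and shape. The peak turns out to dominate the Cauchy integrals for the $a_k$, so the answer also tells us what the coefficients look like.

For simple roots one has $\E|a_k|^2=\binom Nk$ (see \cite{Haake}), but we shall see that this average says little about a typical polynomial. Limit theorems for coefficients are known for real roots \cite{Major,JM}, for polynomials with unimodular roots and nonnegative coefficients \cite{HZ}, and for circular $\beta$ ensembles \cite{NPS,NPSV}, whose extremal landscape is described in \cite{PZ}. Random entire functions arise as limits of characteristic polynomials near a \emph{fixed} point \cite{CNN}, and the one with Poisson zeros is studied in \cite{PS}. We know of no earlier result on the width of the peak of $P_N$ or on the profile of its coefficients.

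Put $\lambda_N:=s_N/\sqrt N$. Our regularity condition, which is stronger than that of \cite{TW}, is that for some constant $K$ and some probability measure $\nu$,
\begin{equation}\label{A}
\max_{k\le N}\frac{n_k}{\lambda_N}\le K,\qquad
\nu_N:=\frac1N\sum_{k=1}^N\delta_{n_k/\lambda_N}\Rightarrow\nu,\qquad \nu(\{0\})=0 .
\end{equation}
It holds for $n_k=k^m$ with any integer $m\ge0$. Let $\zeta_N$ be a point of the circle where $|P_N|$ is largest, and define
\begin{equation}\label{FN}
F_N(x):=e^{-\pi i d_Nx/N}\,\frac{P_N(\zeta_Ne^{2\pi ix/N})}{P_N(\zeta_N)}\quad\text{for }|x|\le N/2,
\end{equation}
with $F_N:=0$ elsewhere on $\R$. This function is real valued. Our main result, Theorem \ref{thm_peak}, is that under \eqref{A} the function $|F_N|^{1/\lambda_N}$ and the roots near $\zeta_N$ have a joint limit law. If $\lambda_N$ has a finite limit, it follows (Theorem \ref{thm_bounded}) that $F_N\Rightarrow F$ in every $L^p(\R)$ for a random entire function $F$, and that
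\begin{equation}\label{profile}
\frac{N a_k\zeta_N^k}{P_N(\zeta_N)}\bigg|_{k=\lfloor d_N/2+tN\rfloor}\ \Rightarrow\ \hat F(t):=\int_\R F(x)e^{-2\pi itx}\,dx
\end{equation}
as functions of $t$, in the uniform norm. At each fixed $t$ with $|t|<\lim d_N/2N$ the limit is almost surely nonzero. If $\lambda_N\to\infty$, the coefficients instead follow a Gaussian curve whose width is of order $N\sqrt{\lambda_N}$ (Theorem \ref{thm_growing}).

This is a localization phenomenon of the kind found by Golosov \cite{Golosov} for a random walk potential. A random walk seen from its extremum is described by a path decomposition \cite{Bertoin}. That method rests on independent increments, which $\log|P_N|$ does not have, since each root is felt on the whole circle. A Gaussian approximation alone is also insufficient, because $\log|P_N|$ is not Gaussian on the scale $1/N$. We use the Brownian bridge only to locate the peak, and we generate the roots from it by a local rule. This couples two polynomials of comparable degree so that their rescaled roots near the peaks coincide. The probability of failure is summable over dyadic degrees, which gives tightness and convergence together.

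\section{A Poisson Number of Roots}

In this section $\nu$ is any probability measure on $(0,K]$ with $\int w^2d\nu=1$, and $\bar w:=\int w\,d\nu\le 1$. We fix $\gamma\in[9/20,1/2)$. Constants $C,c$, and the meaning of ``large'', depend on $K$ and $\gamma$ but not on $\nu$.

\subsection{Potentials and Regular Configurations}

For $T\ge16$ let $\T=\R/T\mathbb Z$, identified with $[-T/2,T/2)$, and let $|x|$ denote the distance to $0$. A \emph{configuration} $\omega$ is a set of pairs $(y,w)$, with distinct positions $y$ forming a locally finite set and with weights $w\in(0,K]$. We write
$$
\mu:=\sum_{(y,w)\in\omega}w\,\delta_y,\qquad g(x):=\log|1-e^{2\pi ix/T}|,\qquad U:=g*\mu .
$$
When $0$ is not a position we put $u:=U-U(0)$. Let $\rho(x):=\sum_{m\in\mathbb Z}\pi^{-1}(1+(x+mT)^2)^{-1}$ be the Poisson kernel. It is a probability density on $\T$, bounded by $1$. Set
$$
\tg(x):=\rho*g(x)=\log|1-e^{-2\pi/T}e^{2\pi ix/T}|,\qquad \tU:=\rho*U=\tg*\mu .
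$$
The identity $|1-se^{i\theta}|^2=(1-s)^2+s|1-e^{i\theta}|^2$ gives $g\le\tg+\pi/T$. Together with Jensen's inequality, this shows that for all $x$
\begin{equation}\label{smooth}
U(x)\le\tU(x)+\pi\mu(\T)/T,\qquad e^{\tU(x)}\le\int_\T e^{U}.
\end{equation}
The explicit formulas, with $g'(x)=(\pi/T)\cot(\pi x/T)$, give for $0<|x|\le T/2$
\begin{gather}
|\tg(x)|\le C\log T,\qquad |\tg'(x)|\le C/(1+|x|),\label{tg}\\
g'(x)=1/x+O(|x|/T^2),\qquad g''(x)=-1/x^2+O(T^{-2}).\label{gder}
\end{gather}
We have $g(x)=-\sum_{m\ge1}m^{-1}\cos(2\pi mx/T)$, and the series of $\tg$ has the extra factor $e^{-2\pi m/T}$. Parseval's identity in $L^2(\T,dx)$ therefore gives
\begin{equation}\label{L2}
\|g-\tg\|_2\le C,\qquad \|g(x+\cdot)-g\|_2^2=\pi^2|x|\,(1-|x|/T).
\end{equation}

For a configuration on the line, a case we denote by $T=\infty$, we define
$$
U(x)=u(x):=\lim_{r\to\infty}\sum_{|y|\le r}w\log|1-x/y|
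$$
when the limit exists. Let $[0,x]$ denote the segment between $0$ and $x$, whatever the sign of $x$. We call $\omega$ \emph{$R$--regular} if
\begin{equation}\label{reg}
\big|\mu([0,x])-\bar w|x|\big|\le|x|^{2/3}\quad\text{and}\quad u(x)\le-|x|^\gamma\qquad\text{for }R\le|x|\le T/2 .
\end{equation}
The first of these bounds makes the influence of distant points small.

\begin{lemma}\label{lem_far}
Let $T\le\infty$ and $1\le r\le\sqrt T$. Suppose that $|\mu([0,x])-\bar w|x||\le2|x|^{2/3}$ for $r\le|x|\le T/2$ and, if $T=\infty$, that $0$ is not a position. Then $U$ is well defined, and $h(x):=U(x)-\sum_{|y|\le r}w\log|x-y|$ satisfies
$$
|h'(0)|\le Cr^{-1/3},\qquad |h''(x)|\le C/r\quad\text{for }|x|\le r/2 .
$$
\end{lemma}

\begin{proof}
Let $T<\infty$. The points with $|y|\le r$ have total weight $O(r)$, so by \eqref{gder} they contribute $O(r^2/T^2)$ to both quantities. The other points contribute $O(\int_{|y|>r}y^{-2}d\mu)=O(1/r)$ to $h''$. Their contribution to $h'(0)$ is $-\int_{(r,T/2]}g'\,dA$, where $A(y):=\mu([0,y])-\mu([0,-y])=O(y^{2/3})$. Integration by parts bounds this by $Cr^{-1/3}$.

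If $T=\infty$, the same two estimates apply to $\sum_{r<|y|\le r'}w\log|1-x/y|$, uniformly in $r'$. As $r$ may be increased, they give both the existence of the limit and the bounds.
\end{proof}

Let $\Pi_T$ be the law of the Poisson configuration on $\T$ with intensity $dy\,\nu(dw)$. Given the configuration, choose $\xi\in\T$ with density proportional to $e^U$, and let $Q_T$ be the law of the configuration seen from $\xi$, that is, translated by $-\xi$. Centering at $\xi$, and not yet at the maximum, will allow two configurations to be coupled exactly. By rotation invariance and \eqref{smooth},
\begin{equation}\label{density}
\frac{dQ_T}{d\Pi_T}=\frac T{Z},\qquad\text{where } Z=Z(\omega):=\int e^{u}\ \ge\ e^{-\pi\mu(\T)/T}.
\end{equation}

We use the scales
$$
b=b_j:=2^{\lfloor j/60\rfloor},\qquad \ell=\ell_j:=b^3,\qquad r=r_j:=b^{12},
$$
and let $\mathcal T_j$ be the set of multiples of $b_j$ in $[2^j,2^{j+1}]$. From now on $j$ is large and $T\in\mathcal T_j$, so that $r\le T^{1/5}$. The arcs $[ib,(i+1)b)$ are called \emph{blocks}. An event holds \emph{with overwhelming probability} if, for every $q$, it fails with probability at most $C_qT^{-q}$. Under $\Pi_T$, with overwhelming probability,
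\begin{equation}\label{arcs}
\big|\mu(J)-\bar w|J|\big|\le|J|^{2/3}\quad\text{for every arc $J$ with }|J|\ge b .
\end{equation}
This follows from Bernstein's inequality for arcs with integer endpoints, and then by monotonicity for all arcs. The event \eqref{arcs} is rotation invariant, so it has the same probability under $Q_T$. It implies that $\mu(\T)\le2T$ and that each block has weight at most $2b$.

\subsection{Construction from the Brownian Bridge}

Let $W$ be white noise on $\T$, and let $B(x):=\int g(x-y)W(dy)$. This process is stationary and independent of $W(\T)$. By \eqref{L2}, $(B-B(0))/\pi$ is a Brownian bridge of length $T$. Let $\tau$ be the point where $B$ is largest. By stationarity, $\tau$ is uniform and independent of
$$
e(x):=\big(B(\tau)-B(\tau+x)\big)/\pi .
$$
Vervaat's theorem \cite{Vervaat} says that $(e(x))_{0\le x\le T}$ is a Brownian excursion of length $T$. It therefore has the law of $|Y|$, where $Y$ is a three dimensional Brownian bridge from $0$ to $0$ \cite[Chapter XII]{RY}.

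\begin{lemma}\label{lem_bridge}
{\rm(i)} With probability at least $1-Cj^{-2}$ we have $e(x)\ge j^{-3}\sqrt{|x|}$ for $1\le|x|\le T/2$.

{\rm(ii)} Let $T=T_1$ and $T_2$ belong to $\mathcal T_j$. The two noises can be coupled so that $\tau_1\equiv\tau_2\pmod b$ and, with probability at least $1-CT^{-1/2}$,
$$
|W_1(\tau_1+J)-W_2(\tau_2+J)|\le CbT^{-1/4}\log T
$$
for every interval $J\subset[-3r,3r]$ such that $\tau_1+J$ is a block.
\end{lemma}

\begin{proof}
(i) On $[0,T/2]$ the law of $Y$ has density at most $2^{3/2}$ with respect to Wiener measure. A three dimensional Brownian motion at $v$ ever enters the ball of radius $\epsilon$ about $0$ with probability at most $\epsilon/|v|$. Started from $0$, it therefore visits this ball after time $s$ with probability at most $C\epsilon/\sqrt s$. Take $\epsilon=j^{-3}\sqrt{2s}$ and sum over $s=1,2,4,\dots,2^j$. Time reversal deals with negative $x$.

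(ii) The function $B/\pi$ is the conjugate function of the bridge $W([0,x])-xW(\T)/T$, $0\le x\le T$. Both are H\"older continuous, so the conjugation can be inverted pointwise. For an arc $[\alpha,\alpha+b]$ this gives
\begin{equation}\label{invert}
W(\tau+[\alpha,\alpha+b])=\frac bT\,W(\T)+\frac1\pi\,\mathrm{p.v.}\!\int_\T e(x)\big(g'(x-\alpha)-g'(x-\alpha-b)\big)dx .
\end{equation}
The noise is determined by the independent objects $\tau$, $e$ and $W(\T)$, and we couple these separately. Since $b$ divides $T_1$ and $T_2$, we can take $\tau_1\equiv\tau_2\pmod b$.

Put $L:=\sqrt T$. For $i=1,2$, the law of $(Y_i(x),Y_i(T_i-x))_{0\le x\le L}$ has density at most $(1-2L/T_i)^{-3/2}$ with respect to the law of two independent Brownian motions. Hence we can arrange that $e_1=e_2$ on $[-L,L]$ with probability at least $1-CL/T$. With overwhelming probability we also have $|W_i(\T)|\le\sqrt T\log T$ and $e_i(x)\le(1+\sqrt{|x|})\log T$ for all $x$.

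Let $[\alpha,\alpha+b]\subset[-3r,3r]$. By \eqref{gder}, the kernels in \eqref{invert} for the two circles differ by $O(b/T^2)$ on $[-L,L]$, and each is $O(b/x^2)$ outside this interval. So the two values of \eqref{invert} differ by at most
$$
Cb\,\big(T^{-1/2}+L^{3/2}T^{-2}+L^{-1/2}\big)\log T\le CbT^{-1/4}\log T. \qedhere
$$
\end{proof}

We next generate the points from the noise, one block at a time.

\begin{lemma}\label{lem_blocks}
There is a Markov kernel $\Gamma$ from $\R$ to configurations on $[0,b)$, depending only on $b$ and $\nu$, with the following properties. First, $\|\Gamma(s_1)-\Gamma(s_2)\|_{TV}\le|s_1-s_2|$. Second, suppose that given $W$ the blocks $J$ are filled independently according to $\Gamma(W(J))$. Then the resulting configuration has law $\Pi_T$, and with overwhelming probability
\begin{equation}\label{approx}
\big|\tU(x_1)-\tU(x_2)-B(x_1)+B(x_2)\big|\le b^{-1/7}\sqrt{|x_1-x_2|}+b^{5/4}\quad\text{for all }x_1,x_2 .
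\end{equation}
\end{lemma}

\begin{proof}
For a Poisson configuration on $[0,b)$, the variable $S:=\mu([0,b))-\bar wb$ is a sum of $b$ centered i.i.d. variables with variance $1$ and third absolute moment $m_3\le C$. By the mean central limit theorem \cite{Goldstein}, the $L^1$ distance between the distribution functions of $S/\sqrt b$ and $N(0,1)$ is at most $m_3/\sqrt b$. So the configuration can be coupled with $S^*\sim N(0,b)$ in such a way that $\E|S-S^*|\le C$. Also $\|S-S^*\|_q\le C_q\sqrt b$ for every $q$. Interpolation between $q=1$ and $q=4$ gives $\|S-S^*\|_2\le Cb^{1/3}$.

To sample from $\Gamma(s)$, put $S^*=s\sqrt{1-1/b}+G$ with $G$ standard normal, and draw the configuration from its conditional law given $S^*$. The presence of $G$ gives the Lipschitz property. If $s\sim N(0,b)$ then $S^*\sim N(0,b)$, so the configuration is Poisson. The errors $E_J:=\mu(J)-\bar wb-W(J)$ are centered and i.i.d., with $\|E_J\|_2\le Cb^{1/3}$ and $\|E_J\|_q\le C_q\sqrt b$.

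Fix $x_1,x_2$. Let $f_0(y):=g(x_1-y)-g(x_2-y)$ and $f:=\rho*f_0$. Let $f_J$ be the average of $f$ on the block $J$, and let $\bar f$ be the corresponding step function. Since $\sum_Jf_J=0$, the difference in \eqref{approx} equals
$$
\int(f-\bar f)\,d\mu+\int(\bar f-f_0)\,dW+\sum_Jf_JE_J .
$$
By \eqref{tg}, $f$ has total variation at most $C\log T$. Thus on the event \eqref{arcs} the first term is $O(b\log T)$. By the same bound and \eqref{L2}, the second term is Gaussian with standard deviation $O(\sqrt b\log T)$. For the third we have $\sum_Jf_J^2\le\pi^2|x_1-x_2|/b$ and $|f_J|\le C\log T$, so Rosenthal's inequality gives
$$
\Big\|\sum_Jf_JE_J\Big\|_q\le C_q\Big(b^{-1/6}\sqrt{|x_1-x_2|}+T^{1/q}\sqrt b\,\log T\Big).
$$
Markov's inequality with large $q$ now proves \eqref{approx}, with half the right side, for all integer pairs $x_1,x_2$ at once. To pass to all pairs, note that $|\tU'|\le Cb\log T$ on the event \eqref{arcs}, and that with overwhelming probability $B$ oscillates by at most $\log T$ on every unit arc.
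\end{proof}

\begin{lemma}\label{lem_step}
{\rm(i)} With $Q_T$--probability at least $1-Cj^{-2}$, the event \eqref{arcs} holds,
$$
u(x)\le-2|x|^\gamma\quad\text{for }\ell\le|x|\le T/2,\qquad\text{and}\qquad u(\ell)\ge-\ell^{1-\gamma}.
$$
{\rm(ii)} For $T_1,T_2\in\mathcal T_j$, samples of $Q_{T_1}$ and $Q_{T_2}$ can be coupled so that they coincide on $[-r,r]$ with probability at least $1-Cj^{-2}$.
\end{lemma}

\begin{proof}
(i) Build the configuration as in Lemma \ref{lem_blocks}. Assume \eqref{arcs}, \eqref{approx} and the conclusion of Lemma \ref{lem_bridge}(i). Since $\sqrt\ell=b^{3/2}$, we obtain from \eqref{smooth}, for $|x|\ge\ell/2$,
\begin{equation}\label{drop}
U(\tau+x)-\tU(\tau)\le2\pi-(j^{-3}-b^{-1/7})\sqrt{|x|}+b^{5/4}\le-6|x|^\gamma .
\end{equation}
By the second part of \eqref{smooth}, the conditional probability that $U(\xi)<\tU(\tau)-\ell^\gamma$ is at most $Te^{-\ell^\gamma}$. Outside this event, \eqref{drop} forces $|\xi-\tau|<\ell/2$. Then, for $|x|\ge\ell$,
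$$
U(\xi+x)-U(\xi)\le-6(|x|/2)^\gamma+\ell^\gamma\le-2|x|^\gamma .
$$

For the lower bound write $u(\ell)=\int f\,d\mu$ with $f(y)=g(\ell-y)-g(y)$. We have $|f(y)|\le C+|\log|1-\ell/y||$ for $|y|\le2\ell$, and $|f(y)|\le C\ell/|y|$ otherwise. So under $\Pi_T$ the variable $u(\ell)$ is centered and its cumulants of order $q\ge2$ are $O_q(\ell)$. It follows that $\|u(\ell)\|_q\le C_q\sqrt\ell$, and that $|u(\ell)|\le\ell^{1-\gamma}$ with overwhelming probability. The same holds under $Q_T$, because the density \eqref{density} is at most $Te^{2\pi}$ on the event \eqref{arcs}.

(ii) Couple the noises as in Lemma \ref{lem_bridge}(ii). Fill each pair of blocks $\tau_1+J$, $\tau_2+J$ with $J\subset[-3r,3r]$ by a maximal coupling of the two values of $\Gamma$. Do this independently for different pairs, and fill all other blocks independently. The probability that some pair differs is at most
$$
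CT^{-1/2}+CrT^{-1/4}\log T\le CT^{-1/20}\log T .
$$
Otherwise the configurations seen from $\tau_1$ and $\tau_2$ coincide on $[-2r,2r]$. Suppose that both also satisfy the assumptions made at the start of (i). By Lemma \ref{lem_far}, the function $U_1(\tau_1+x)-U_2(\tau_2+x)$ is constant on $[-\ell,\ell]$ up to an error $O(\ell r^{-1/3}+\ell^2/r)=O(1/b)$. The conditional laws of $\xi_1-\tau_1$ and $\xi_2-\tau_2$ give this interval mass at least $1-CTe^{-\ell^\gamma}$. Hence we can make these two variables equal, and at most $\ell$ in absolute value, with probability $1-O(1/b)$.
\end{proof}

\subsection{The Limit Configuration}

\begin{theorem}\label{thm_limit}
There is a unique law $Q$ on configurations on $\R$ with the following properties, where $j$ is large and $T\in\mathcal T_m$ for some $m\ge j$.
\begin{enumerate}
\item[(i)] The restrictions of $Q_T$ and $Q$ to $[-r_j,r_j]$ are within $C/j$ in total variation.
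\item[(ii)] Under both $Q_T$ and $Q$, the configuration is $\ell_j$--regular with probability at least $1-C/j$.
\item[(iii)] $Q$--almost surely, $u(\ell_i)\ge-2\ell_i^{1-\gamma}$ for all large $i$.
\item[(iv)] Let $J$ be a bounded interval. Under $Q$, given the part $\omega^{out}$ of the configuration outside $J$, the part $\alpha$ inside $J$ has density proportional to $1/Z(\alpha\cup\omega^{out})$ with respect to the Poisson law on $J$. Here $Z=\int_\R e^u$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both $2^i$ and $2^{i+1}$ belong to $\mathcal T_i$. Join the couplings of Lemma \ref{lem_step}(ii) into a Markov chain $(\omega_i)$ with $\omega_i\sim Q_{2^i}$. Let $\Omega_j$ be the event that, for every $i\ge j$, the configuration $\omega_i$ satisfies Lemma \ref{lem_step}(i) and coincides with $\omega_{i+1}$ on $[-r_i,r_i]$. Then $\PP(\Omega_j)\ge1-C/j$. Thus almost surely the chain is eventually constant on each bounded interval. Call the limit $\omega_\infty$ and its law $Q$.

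On $\Omega_j$ we have $\omega_k=\omega_i$ on $[-r_i,r_i]$ whenever $j\le i\le k\le\infty$. Since $\ell_{i+1}\le8\ell_i\le r_i/2$, each such $\omega_k$ satisfies the first bound in \eqref{reg} for all $|x|\ge\ell_j$. Apply Lemma \ref{lem_far} with radius $r_i$ to $\omega_i$ and $\omega_k$. It gives $|u_k-u_i|\le C/b_i\le1$ on $[-8\ell_i,8\ell_i]$. Therefore $u_k(x)\le-|x|^\gamma$ for $\ell_i\le|x|\le\ell_{i+1}$, and $u_k(\ell_i)\ge-2\ell_i^{1-\gamma}$. For finite $k$, the range $|x|\ge\ell_k$ is covered directly by Lemma \ref{lem_step}(i).

This proves (iii), and it proves (i) and (ii) for $Q$ and $T=2^m$. For general $T\in\mathcal T_m$, couple a sample of $Q_T$ to $\omega_m$ by Lemma \ref{lem_step}(ii) and argue in the same way. Property (i) determines $Q$, and shows that it does not depend on $\gamma$.

By \eqref{density}, statement (iv) holds for each $Q_{2^i}$, with $Z$ computed on the circle. Fix an outcome in some $\Omega_j$. For almost every $\alpha$, Lemma \ref{lem_far} shows that the function $e^u$ of $\alpha\cup\omega_i^{out}$ converges locally uniformly to that of $\alpha\cup\omega_\infty^{out}$. For large $|x|$ it is at most a power of $|x|$ times $e^{-|x|^\gamma}$, uniformly in $i$, since only finitely many points have been changed. Hence
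$$
Z(\alpha\cup\omega_i^{out})\to Z(\alpha\cup\omega_\infty^{out})\in(0,\infty).
$$
By \eqref{density} the reciprocals are at most $\exp(2\pi+\pi K\#\alpha)$, which is integrable for the Poisson law. So the conditional laws converge in total variation, almost surely, to the law described in (iv). We may therefore pass to the limit in the identity defining the conditional law, tested against bounded functions of a bounded window. This proves (iv).
\end{proof}

Property (iv) and Fubini's theorem give the following principle.
\begin{quote}
$(*)$ Let $\mathcal A$ be a measurable set of triples $(y,w,\eta)$ such that, for each weight $w$ and configuration $\eta$, the set $\{y:(y,w,\eta)\in\mathcal A\}$ has Lebesgue measure zero. Then $Q$--almost surely no $(y,w)\in\omega$ satisfies $(y,w,\omega\setminus\{(y,w)\})\in\mathcal A$.
\end{quote}

\begin{lemma}\label{lem_unique}
$Q$--almost surely, $u$ attains its maximum at exactly one point $x^*$.
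\end{lemma}

\begin{proof}
The maximum is attained, by regularity. Between consecutive positions we have $u''(x)=-\sum w/(x-y)^2<0$, so two maximizers would be separated by a point $(y,w)\in\omega$. Let $v$ be the function $u$ of the remaining points. Then $e^v$ is continuous and decays faster than any power, and
$$
\max_{x\le y}\,e^{v(x)}(y-x)^w=\max_{x\ge y}\,e^{v(x)}(x-y)^w .
$$
For fixed $v$ and $w$, the left side is strictly increasing in $y$ and the right side is strictly decreasing. So equality holds for at most one $y$, and $(*)$ applies.
\end{proof}

Let $\Lambda$ be a sample of $Q$ seen from $x^*$, and define
\begin{equation}\label{Phi}
\Phi(x):=e^{u(x^*+x)-u(x^*)}=\lim_{r\to\infty}\prod_{(y,w)\in\Lambda,\ |y|\le r}|1-x/y|^w .
\end{equation}
Recentering the window at $x^*$ does not affect the limit, since it changes only points of total weight $O(r^{2/3})$ at distance about $r$. The law of $\Lambda$ has no atoms: by $(*)$, the distances between points almost surely avoid any given countable set.

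\section{Asymptotic Distribution of the Peak and of the Coefficients}

\subsection{The Peak}

We return to $P_N$ and assume \eqref{A}. From here on $Q$, $\Lambda$ and $\Phi$ are built from the limit measure $\nu$. To compare $P_N$ with the Poisson model, we need to know that a given root is unlikely to lie near the maximum.

\begin{lemma}\label{lem_near}
Let $y_1,y_2,\dots$ be independent and uniform on $\T$, and let $w_i\ge0$ be fixed, with finitely many nonzero. Let $x_0$ be a maximizer of $U=\sum_iw_ig(\cdot-y_i)$, chosen as a measurable function of $U$. Then $\PP(|y_i-x_0|\le s)\le4s/T$ for all $i$ and $s>0$.
\end{lemma}

\begin{proof}
If $w_i=0$, then $y_i$ is independent of $x_0$. Otherwise fix the other points. Suppose that two values $y,\bar y$ of $y_i$ have maximizers $x,\bar x$ with $|x-y|\le s$ and $|\bar x-\bar y|\le s$. Add the inequalities expressing that $x$ is at least as good as $\bar x$ for $y$, and conversely for $\bar y$. The other points cancel, and we get
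$$
g(x-y)+g(\bar x-\bar y)\ge g(\bar x-y)+g(x-\bar y).
$$
Since $g(x)$ is strictly increasing in $|x|$, this is impossible if $|y-\bar y|>2s$. So the values of $y_i$ in question lie in an arc of length $4s$.
\end{proof}

For $2^m\le N<2^{m+1}$, let $T$ be the largest element of $\mathcal T_m$ not exceeding $N$. Then $0\le N-T\le\sqrt N$. The \emph{root configuration} consists of the pairs $(T\arg z_k/2\pi,\ n_k/\lambda_N)$, and its potential is $\lambda_N^{-1}\log|P_N(e^{2\pi ix/T})|$. Put $\bar w_N:=\int w\,d\nu_N$. Configurations carry the vague topology of point measures on $\R\times[0,K]$.

\begin{lemma}\label{lem_fixed}
There are random rotations $\omega_N$ of the root configuration, and a tight sequence of random integers $R_N$, such that $\omega_N\Rightarrow Q$ and, for $R_N\le|x|\le T/2$,
\begin{equation}\label{regN}
\big|\mu_N([0,x])-\bar w_N|x|\big|\le2|x|^{2/3},\qquad U_N(x)\le\max U_N-|x|^\gamma/8 .
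\end{equation}
\end{lemma}

\begin{proof}
Let $w_1\ge\dots\ge w_N$ be the numbers $n_k/\lambda_N$ in decreasing order. Let $w^\circ_1\ge\dots\ge w^\circ_M$ be an ordered i.i.d. sample from $\nu_N$, whose size $M$ is Poisson with mean $T$. Extend both lists by zeros, and let $y_1,y_2,\dots$ be independent uniform points. Then $\{(y_i,w_i)\}_{i\le N}$ is distributed as the root configuration, and $\{(y_i,w_i^\circ)\}_{i\le M}$ is Poisson. Choose $\xi$ using the potential $U^\circ$ of the second configuration. Seen from $\xi$, the two configurations are denoted by $\omega_N$ and $\omega^\circ$. Thus $\omega^\circ$ has law $Q_T^{\nu_N}$, where the superscript indicates the law of the weights.

For fixed $j$ we have $Q_{2^j}^{\nu_N}\Rightarrow Q_{2^j}^{\nu}$. Indeed, if the weights are coupled so that they converge, then $e^U$ converges boundedly almost everywhere. Since Theorem \ref{thm_limit}(i) is uniform in the law of the weights, it follows that $\omega^\circ\Rightarrow Q$. By Theorem \ref{thm_limit}(ii), it now suffices to fix $R$, to work on the event that $\omega^\circ$ is $R$--regular, and to discard events of probability $o(1)$.

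Let $c_i:=|w_i-w_i^\circ|$, increased by $1$ if exactly one of $w_i,w_i^\circ$ is zero. As both lists are ordered,
$$
\sum_ic_i=|N-M|+\int_0^K\big|\#\{i:w_i>s\}-\#\{i:w^\circ_i>s\}\big|\,ds .
$$
The first count is $N\nu_N((s,K])$, and the second is Poisson with mean $T\nu_N((s,K])$. Hence $\E\sum_ic_i\le C\sqrt N$.

Let $x_0$ be a maximizer of $U^\circ$, chosen before the translation by $-\xi$. Lemma \ref{lem_near}, applied given the weights, yields $\E\sum_{|y_i-x_0|\le s}c_i\le CsN^{-1/2}$. By Markov's inequality at $s=1,2,4,\dots$, this sum is at most $sN^{-9/20}$ for all $s\ge1$, with probability $1-o(1)$. We now use coordinates centered at $\xi$. Regularity gives $|x_0|<R$, so for large $N$
\begin{equation}\label{defect}
\sum_{|y_i|\le s}c_i\le sN^{-2/5}\qquad\text{for all }s\ge1 .
\end{equation}
In any fixed window, therefore, $\omega_N$ and $\omega^\circ$ have the same positions and their weights differ by $o(1)$. This proves $\omega_N\Rightarrow Q$. Since $sN^{-2/5}\le s^{2/3}$ for $s\le N$, it also proves the first bound in \eqref{regN}.

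For the second bound let $D:=\tU_N-\tU^\circ=\sum_i(w_i-w_i^\circ)\,\tg(\cdot-y_i)$. By \eqref{tg} we have $|\tg(x-y)-\tg(y)|\le C\min\{1,(1+|x|)/|y|\}\log N$. Thus \eqref{defect} gives
\begin{equation}\label{D1}
|D(x)-D(0)|\le C(1+|x|)N^{-2/5}\log^2N .
\end{equation}
We also claim that, with probability $1-o(1)$,
\begin{equation}\label{D2}
\max|D|\le N^{0.26}.
\end{equation}
This event is rotation invariant, so we may check it before translating. We may assume that $\sum_ic_i\le N^{0.51}$. Given the weights, $D(x)$ is a sum of independent centered terms bounded by $Cc_i\log N$. Hoeffding's inequality gives $\PP(|D(x)|>N^{0.26}/2)\le2\exp(-cN^{0.01}/\log^2N)$. As $|D'|\le CN^{0.51}$, a union bound over a grid of mesh $1/N$ proves \eqref{D2}.

Use \eqref{D1} for $|x|\le N^{3/5}$ and \eqref{D2} for $|x|>N^{3/5}$. Since $\gamma\ge9/20$, we find that $|D(x)-D(x_0)|=o(1)\,|x|^\gamma$ uniformly in $|x|\ge1$. The kernel $\rho$ gives mass at least $1/2$ to $[-1,1]$, so regularity implies $\tU^\circ(x)\le\max U^\circ-|x|^\gamma/4$ for $|x|\ge R+2$. Finally, \eqref{smooth} gives
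$$
U_N(x)\le\tU^\circ(x)+D(x)+C,\qquad \max U_N\ge\tU_N(x_0)\ge\max U^\circ+D(x_0)-C .
$$
Together these prove the second bound in \eqref{regN} for $|x|\ge R+C$ and large $N$.
\end{proof}

Let $\Lambda_N$ be the set of pairs $(y,n_k/\lambda_N)$, where $z_k=\zeta_Ne^{2\pi iy/N}$ and $-N/2\le y<N/2$. Put $\Phi_N:=|F_N|^{1/\lambda_N}$.

\begin{theorem}\label{thm_peak}
Assume \eqref{A}. Then for every $0<p\le\infty$,
$$
(\Lambda_N,\Phi_N)\Rightarrow(\Lambda,\Phi),
$$
where the second coordinate is taken in $L^p(\R)$. Almost surely, the bound $\Phi(x)=O(e^{-|x|^a})$ holds for every $a<1/2$ and fails for every $a>1/2$.
\end{theorem}

\begin{proof}
The last assertion follows from Theorem \ref{thm_limit}(ii) and (iii), on letting $\gamma\uparrow1/2$.

Let $x_N$ be the position of $\zeta_N$ in the coordinates of $\omega_N$. By \eqref{regN}, $|x_N|\le R_N$. Every subsequence has a further subsequence along which $(\omega_N,R_N,x_N)$ converges in law. By Skorohod's representation theorem we may suppose that it converges almost surely, with $\omega_N\to\omega\sim Q$.

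Take $r$ large, with $\pm r$ not a position of $\omega$. The finitely many points of $\omega_N$ in $[-r,r]$ converge to those of $\omega$, which have positive weights and nonzero positions. By Lemma \ref{lem_far}, the function $u_N(x)-\sum_{|y|\le r}w\log|1-x/y|$ has $C^2$ norm $O(r^{-1/3})$ on any fixed compact set, uniformly for large $N$. The same is true for $\omega$. Letting $r\to\infty$, we see that $e^{u_N}\to e^u$ locally uniformly, and that $u_N\to u$ in $C^2$ on compact sets containing no position of $\omega$. Lemma \ref{lem_unique} then gives $x_N\to x^*$. As $T/N\to1$, we conclude that almost surely
\begin{equation}\label{as}
\begin{gathered}
\Lambda_N\to\Lambda,\qquad \Phi_N\to\Phi\ \text{ locally uniformly},\\
\log\Phi_N\to\log\Phi\ \text{ in $C^2$ near }0,\qquad \sup_{N,x}\Phi_N(x)e^{|x|^\gamma/10}<\infty ,
\end{gathered}
\end{equation}
where the last bound comes from \eqref{regN}. Convergence in every $L^p$ follows.
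\end{proof}

In the next two proofs we work with the representation \eqref{as}. It is available along a further subsequence of any subsequence, so almost sure limits obtained from it give limits in law for the full sequence. We set $a_k:=0$ for $k\notin[0,d_N]$. By \eqref{FN}, for every integer $k$,
\begin{equation}\label{cauchy}
\frac{Na_k\zeta_N^k}{P_N(\zeta_N)}=\hat F_N\Big(\frac{k-d_N/2}N\Big).
\end{equation}

\subsection{Bounded Multiplicities}

Condition \eqref{A} holds with $\lambda_N\to\lambda<\infty$ exactly when the $n_k$ are bounded and each value has a limiting frequency. In this case $d_N/N\to\bar n:=\lambda\bar w$, and the numbers $\lambda w$ with $(y,w)\in\Lambda$ are positive integers. By regularity, $\sum w/y^2$ is finite and $\sum_{|y|\le r}w/y$ converges. Hence
$$
F(z):=\lim_{r\to\infty}\prod_{(y,w)\in\Lambda,\ |y|\le r}(1-z/y)^{\lambda w}
$$
is an entire function. We write $\|P_N\|_p$ for the norm with respect to normalized arc length.

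\begin{theorem}\label{thm_bounded}
Suppose that the $n_k$ are bounded and that each value has a limiting frequency.
\begin{enumerate}
\item[(i)] $F_N\Rightarrow F$ in $L^p(\R)$ for every $0<p\le\infty$. In particular, for $0<p<\infty$,
$$
N^{1/p}\,\|P_N\|_p/\|P_N\|_\infty\Rightarrow\|F\|_{L^p(\R)}\in(0,\infty).
$$
\item[(ii)] $\hat F$ is infinitely differentiable and vanishes outside $[-\bar n/2,\bar n/2]$. The convergence \eqref{profile} holds in the uniform norm on $\R$.
\item[(iii)] For each fixed $t\in(-\bar n/2,\bar n/2)$ we have $\hat F(t)\ne0$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{as}, $|F_N|=\Phi_N^{\lambda_N}\to\Phi^\lambda=|F|$. The sign of $F_N(x)$ is determined by the total multiplicity of the roots between $0$ and $x$. This number is eventually constant when $F(x)\neq0$. Thus $F_N\to F$ pointwise. By the maximum principle, the entire function given by the formula in \eqref{FN} is bounded by $\exp(\pi d_N|\operatorname{Im}z|/N)$. By Vitali's theorem the convergence is locally uniform, and
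\begin{equation}\label{type}
|F(z)|\le e^{\pi\bar n|\operatorname{Im}z|}.
\end{equation}
Since $|F_N|\le\Phi_N$, the last bound in \eqref{as} gives (i). The decay of $F$ makes $\hat F$ smooth, and \eqref{type} and the Paley--Wiener theorem locate its support. Convergence in $L^1$ implies $\hat F_N\to\hat F$ uniformly. With \eqref{cauchy} and the uniform continuity of $\hat F$, this proves (ii).

Statement (iii) is unaffected if $F$ is translated and multiplied by a nonzero constant. So we may let $F$ be the product over $\omega\sim Q$ in place of $\Lambda$. Take $(y,w)\in\omega$, put $n:=\lambda w$, and let $G$ be the product over the remaining points. Then $F$ is a nonzero multiple of $(x-y)^nG(x)$. The polynomial
$$
\psi(s):=\int_\R(x-s)^nG(x)e^{-2\pi itx}\,dx
$$
depends only on $w$ and the remaining points, and $\hat F(t)=0$ if and only if $\psi(y)=0$. A nonzero polynomial has finitely many roots. So by $(*)$, almost surely on the event $\{\hat F(t)=0\}$, we have $\psi\equiv0$ for \emph{every} point of $\omega$. We show that this is impossible.

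Define
$$
F_+(z):=\int_t^{\bar n/2}\hat F(s)e^{2\pi isz}\,ds,\qquad H(s):=\int_\R G(x)e^{-2\pi is(x-y)}\,dx .
$$
Like $\hat F$, the function $H$ is smooth and compactly supported. Its derivative $H^{(n)}(s)$ is a nonzero multiple of $\hat F(s)e^{2\pi isy}$. Differentiating $\psi\equiv0$ at $y$ gives $H^{(k)}(t)=0$ for $0\le k\le n$. For $k<n$, the number $F_+^{(k)}(y)$ is a multiple of $\int_t^\infty s^kH^{(n)}(s)\,ds$, which vanishes after $k+1$ integrations by parts.

Thus $F_+$ vanishes at every zero of $F$, to at least the same order. By regularity it has at least $(2\bar n-o(1))R$ zeros in $[-R,R]$. On the other hand, with $\delta:=\bar n/2-t<\bar n$,
$$
\big|F_+(z)\,e^{-\pi i(t+\bar n/2)z}\big|\le \|\hat F\|_{L^1}\,e^{\pi\delta|\operatorname{Im}z|}.
$$
If $F_+\not\equiv0$, Jensen's formula on $|z|=R$ gives $(2\bar n-o(1))R\le2\delta R+O(\log R)$, which is false. So $F_+\equiv0$, and $\hat F$ is supported in $[-\bar n/2,t]$. This interval also has length less than $\bar n$. The same use of Jensen's formula now gives $F\equiv0$, contradicting $F(0)=1$.
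\end{proof}

In particular, if $k/d_N\to\alpha\in(0,1)$ then
\begin{equation}\label{single}
\frac{N|a_k|}{\|P_N\|_\infty}\Rightarrow\big|\hat F\big((\alpha-\tfrac12)\bar n\big)\big|\in(0,\infty).
\end{equation}
So for these multiplicities $s_N^{-1}\log|a_k|^2$ has the same limit law $I^*$ as the normalized log maximum in \cite{TW}, whatever the value of $\alpha$.

\subsection{Growing Multiplicities}

When $\lambda_N\to\infty$, only the top of the peak matters. Define
$$
\sigma_N^2:=\sum_{k=1}^N\frac{n_k}{|\zeta_N-z_k|^2},\qquad \kappa:=\sum_{(y,w)\in\Lambda}\frac w{y^2}\in(0,\infty).
$$

\begin{theorem}\label{thm_growing}
Assume \eqref{A} and $\lambda_N\to\infty$. Then $4\pi^2\sigma_N^2/(\lambda_NN^2)\Rightarrow\kappa$, and in probability
$$
\max_k\bigg|\sqrt{2\pi}\,\sigma_N\frac{a_k\zeta_N^k}{P_N(\zeta_N)}-\exp\Big(-\frac{(k-d_N/2)^2}{2\sigma_N^2}\Big)\bigg|\to0 .
$$
\end{theorem}

\begin{proof}
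The second derivative of $\log|1-e^{i\theta}|$ is $-|1-e^{i\theta}|^{-2}$. Hence
$$
\kappa_N:=-(\log\Phi_N)''(0)=\frac{4\pi^2\sigma_N^2}{\lambda_NN^2},
$$
and $\kappa_N\to\kappa$ by \eqref{as} and \eqref{Phi}. Both $\log\Phi_N$ and its derivative vanish at $0$. So there is $\delta>0$ such that, for large $N$ and $|x|\le\delta$,
$$
F_N(x)=\Phi_N(x)^{\lambda_N}\le e^{-\lambda_N\kappa_Nx^2/4}.
$$
Moreover $F_N(v/\sqrt{\lambda_N\kappa_N})\to e^{-v^2/2}$ for each $v$. By Lemma \ref{lem_unique} and \eqref{as}, there is $\epsilon>0$ such that $\Phi_N\le1-\epsilon$ outside $[-\delta,\delta]$ for large $N$. Therefore
$$
\int_{|x|>\delta}|F_N|\le(1-\epsilon)^{\lambda_N-1}\int_\R\Phi_N=o(\lambda_N^{-1/2}).
$$
It follows that $F_N(v/\sqrt{\lambda_N\kappa_N})\to e^{-v^2/2}$ in $L^1(dv)$. By \eqref{cauchy},
$$
\sqrt{2\pi}\,\sigma_N\frac{a_k\zeta_N^k}{P_N(\zeta_N)}=\frac1{\sqrt{2\pi}}\int_\R F_N\Big(\frac v{\sqrt{\lambda_N\kappa_N}}\Big)e^{-iv(k-d_N/2)/\sigma_N}\,dv ,
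$$
and the $L^1$ convergence gives the result uniformly in $k$.
\end{proof}

\section{Examples}

We close with the two sequences simulated in \cite{TW}.

For $n_k=1$ we have $\nu=\delta_1$, and up to sign the $a_k$ are the elementary symmetric polynomials in $z_1,\dots,z_N$. Their mean squares $\binom Nk$ form a bell of width $\sqrt N$. By \eqref{single} a typical polynomial is quite different: the ratio $|a_{\lfloor N/100\rfloor}/a_{\lfloor N/2\rfloor}|$, for example, has a limit law on $(0,\infty)$. Parts (ii) and (iii) of Theorem \ref{thm_bounded} also give $a_k/a_{k+1}-\zeta_N\to0$ in probability when $k/N\to\alpha\in(0,1)$, so two consecutive coefficients reveal where the maximum lies. By part (i), the general inequality $\|P_N\|_\infty\le\sqrt{N+1}\,\|P_N\|_2$ is attained up to a factor with a limit law on $(0,1]$.

For $n_k=k$ we have $\lambda_N\sim N/\sqrt3$, and $\nu$ is uniform on $[0,\sqrt3]$. The degree is about $N^2/2$. By Theorem \ref{thm_growing}, the magnitudes of the coefficients follow a Gaussian curve centered at the middle one, with
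$$
\frac{\sigma_N^2}{N^3}\Rightarrow\frac{\kappa}{4\sqrt3\,\pi^2},\qquad
\frac{N^{3/2}\max_k|a_k|}{\|P_N\|_\infty}\Rightarrow\Big(\frac{2\sqrt3\,\pi}{\kappa}\Big)^{1/2}.
$$

\end{document}
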